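\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,fullpage,mathptmx}
\DeclareMathOperator{\KS}{\mathit{C}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\rk}{rk}
\newcommand{\eop}{~\hbox{\small$\Box$}}
\newcommand{\NN}{\mathcal{N}}

\begin{document}
\title{Relativizable limit computable information measures are asymptotically proportional to Kolmogorov complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kolmogorov complexity $\KS(x|A)$ of a string $x$ relative to an oracle $A$ has three properties that hold with logarithmic precision, uniformly in the oracle: processing the oracle cannot make $x$ simpler, a known string carries no information, and information is symmetric. We prove that every function $F(x|A)$ that has these properties and is limit computable uniformly in $A$ equals $\lambda\KS(x|A)+o(|x|)$ for some constant $\lambda\ge0$. This holds for all oracles, including the trivial one. Neither upper semicomputability nor a counting condition is assumed, and no single computable sublinear bound can replace $o(|x|)$. If $F$ is assumed to be Borel instead of limit computable, we find all solutions for sufficiently powerful oracles. Up to $O(\log|x|)$, they are the sums $\sum_\alpha\lambda_\alpha\KS(x|A^{(\alpha)})$ over countable ordinals, with non-negative summable coefficients.
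\end{abstract}

\section{Uniqueness theorem}
\label{sec:uniqueness}

Let a real number $F(x|A)$ be given for every binary string $x$ and every oracle $A$ (an infinite binary sequence). We think of it as the amount of information in $x$ for someone who has access to $A$. Tuples of strings and oracles are encoded by oracles in a standard effective way, so $F(x|A,y)$, $F(x|y)$ and $F(x)$ make sense too. The length of $x$ is denoted by $|x|$, and $\lg n$ means $\log_2(n+2)$.

We call $F$ an \emph{information measure} if it has the following three properties.
\begin{itemize}
\item[(1)] \emph{Monotonicity.} For every oracle machine $\Phi$ we have $F(x|A)\le F(x|B)+O(\lg|x|)$ whenever $\Phi$ computes $B$ from $A$.
\item[(2)] \emph{Known strings are free.} $F(x|A,x)=O(\lg|x|)$.
\item[(3)] \emph{Symmetry of information.}
$$F(x|A)+F(y|A,x)=F(y|A)+F(x|A,y)+O(\lg(|x|+|y|)).$$
\end{itemize}
The constants in $O(\cdot)$ may depend on $F$ and $\Phi$, but not on the strings or the oracles.

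Plain complexity $\KS(x|A)$ is an information measure; for it, (3) is the Kolmogorov--Levin theorem~\cite{zvonkin-levin}. (The book~\cite{suv} contains the facts about $\KS$ that we use.) Prefix and monotone complexities are information measures too, but they differ from $\KS$ only by $O(\lg|x|)$. Could there be a really different one? The axioms do not mention descriptions, and they do not limit the number of simple strings.

We say that $F$ is \emph{limit computable} if $F(x|A)=\lim_i\tilde F(x,A\upharpoonright i)$ for all $x$ and $A$, where $\tilde F$ is a total computable function with rational values and $A\upharpoonright i$ is the $i$-bit prefix of~$A$. The approximations may go up and down any number of times. The function $\KS$ is limit computable.

\medskip

\textbf{Theorem 1}. \emph{For every limit computable information measure $F$ there is a real $\lambda\ge0$ such that
$$F(x|A)=\lambda\KS(x|A)+o(|x|)$$
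for all strings $x$ and all oracles $A$. The bound $o(|x|)$ does not depend on $A$.}

\medskip

In particular, $F(x)=\lambda\KS(x)+o(|x|)$ and $F(x|y)=\lambda\KS(x|y)+o(|x|)$, where $\KS$ is the ordinary unrelativized complexity. Section~\ref{sec:discussion} compares this with earlier work and shows that the error term cannot be improved. Without limit computability there are other information measures, such as $\KS(x|A')$, where $A'$ is the jump of $A$. In Section~\ref{sec:borel} we classify all the Borel ones, for sufficiently powerful oracles (Theorem~2).

The proof of Theorem~1 goes as follows. We let $\lambda$ be the least rate, per bit, that $F$ asymptotically assigns to incompressible strings. Then we show that a string of this rate can carry the outcome of a limit computation, if we write the oracle ourselves. Finally, we apply this to the computation that looks for a string where $F$ is maximal.

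\subsection*{Additive functions}

We need to subtract information measures from each other, and this may destroy (1). Let us call two oracles \emph{equivalent} if they are computed from each other by fixed machines, i.e., by machines that do not depend on the strings and oracles in question. A function $G(x|A)$ is \emph{additive} if it satisfies (2) and (3), and $G(x|A)=G(x|B)+O(\lg|x|)$ for equivalent $A$ and $B$ (the constant depends on the machines). Additive functions form a vector space that contains all information measures.

\medskip

\textbf{Lemma 1}. \emph{Let $G$ be additive.}

(a) $G(x|A)=O(|x|+1)$.

(b) \emph{Suppose that fixed machines, given an advice string $p$, compute $A$ and $B$ from each other, and compute $x$ and $y$ from each other with oracle $A$. Then $G(x|A)=G(y|B)+O(|p|+\lg(|x|+|y|))$.}

(c) $G(xy|A)=G(x|A)+G(y|A,x)+O(\lg|xy|)$.

(d) \emph{If $x_1,\dots,x_m$ have length $n$, then}
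$$G(x_1\dots x_m|A)=\sum_{i=1}^mG(x_i|A,x_1\dots x_{i-1})+O(m\lg n).$$

\textbf{Proof}. If a fixed machine computes $y$ from $A$, then $A$ is equivalent to $(A,y)$, so $G(y|A)=O(\lg|y|)$ by (2). Together with (3) this gives (b) for empty $p$. It also gives (c) when $x$ is the first half of $xy$: apply (3) to $x$ and $xy$, and replace $G(xy|A,x)$ by $G(y|A,x)$.

Let $b(n)$ be the supremum of $|G(x|A)|$ over all oracles and all $n$-bit strings. We see that $b(0)$ and $b(1)$ are finite, and $b(n)\le b(\lfloor n/2\rfloor)+b(\lceil n/2\rceil)+O(\lg n)$ for $n\ge2$. This implies (a). By (3) and (a), adding $p$ to the oracle changes $G(x|\cdot)$ by $O(|p|+\lg|x|)$. This gives (b) in general, and also (c), with $|x|$ as advice.

By (b) and (c) we have $G(uv|A,w)=G(u|A,w)+G(v|A,wu)+O(\lg|uv|)$. To get (d), split $x_1\dots x_m$ along a balanced binary tree. There are $O(m/2^h)$ nodes of height $h$, and each of them contributes an error $O(h+\lg n)$.\eop

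\medskip

Two consequences will be used several times. First, with $\KS(x|A)$ as advice one can find a shortest program for $x$ relative to $A$. So replacing $x$ by this program changes $G(x|A)$ by $O(\lg|x|)$. Second, every information measure satisfies $F(x|A)\ge-O(\lg|x|)$, by (1) and (2).

Let $f$ map oracles to $n$-bit strings. Its \emph{$m$-th iterate} is defined by
$$f^{[m]}(B)=x_1\dots x_m,\qquad\text{where }x_i=f(B,x_1\dots x_{i-1}).$$
For $n\ge1$ it is determined by fewer than $2^{nm}$ values $f(B,w)$, one for each possible prefix $w$. Iteration turns a logarithmic excess into a linear one.

\medskip

\textbf{Lemma 2}. \emph{For every additive $G$ there is a constant $c_G$ with the following property, for all $n\ge1$, all $f$ and all oracles $P$. If $G(f(B)|P,B)\ge c_G\lg n$ for all $B$, then $G(f^{[m]}(B)|P,B)\ge m$ for all $B$ and $m\ge1$. The same is true if $B$ ranges over computable oracles only.}

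\smallskip

\textbf{Proof}. The oracles $(P,(B,w))$ and $((P,B),w)$ are equivalent. So Lemma~1(d) gives the lower bound $m(c_G-O(1))\lg n$.\eop

\subsection*{Incompressible strings of the least rate}

For the rest of this section, $F$ is a limit computable information measure. Let $\lambda$ be the supremum of all reals $s$ such that $F(x|A)\ge s\KS(x|A)-o(|x|)$ uniformly in $A$. The value $s=0$ has this property, and $\lambda$ is finite by Lemma~1(a). Put
$$G=F-\lambda\KS.$$
Since $\KS(x|A)\le|x|+O(1)$, the supremum is attained:
$$G(x|A)\ge-o(|x|)\quad\text{uniformly in }A.\eqno(*)$$
This is one half of Theorem~1. It remains to prove the upper bound.

\medskip

\textbf{Lemma 3}. \emph{Let $P$ be a computable oracle and let $\delta>0$. For every sufficiently large $\ell$ there are a computable oracle $Q$ and a string $y$ of length $\ell$ such that}
$$\KS(y|P,Q)\ge(1-\delta)\ell\quad\text{\emph{and}}\quad F(y|P,Q)\le(\lambda+\delta)\ell.$$

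\textbf{Proof}. Fix a rational $s$ with $\lambda<s<\lambda+\delta/2$, and let $E=F-s\KS$. This function is additive and limit computable. By the choice of $\lambda$ there is a rational $\eta>0$ such that, for infinitely many $N$, some oracle $A$ and some $N$-bit string $x$ satisfy $E(x|A)\le-3\eta N$. Take a large $N$ of this kind.

First we replace $A$ by a computable oracle $H$. We write $H$ two bits at a time. At each step we compute the approximations to $E(x'|H)$ given by the current prefix of $H$, for all $x'$ of length $N$. If one of them is below $-2\eta N$, we pause, i.e., append $00$. Otherwise we append $1$ followed by the next bit of $A$.

Suppose that all bits of $A$ get copied. Then $H$ and $A$ are equivalent with advice $N$, so $E(x|H)\le-3\eta N+O(\lg N)<-2\eta N$. Hence we pause at almost all steps, a contradiction. Therefore $H$ ends with zeros, and $E(x'|H)\le-2\eta N$ for some $x'$ of length $N$.

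The oracles $H$ and $(P,H)$ are equivalent, since $P$ is fixed and computable. Replace $x'$ by a shortest program $z$ relative to $(P,H)$. Then
$$\KS(z|P,H)\ge|z|-O(1),\qquad F(z|P,H)\le s|z|-2\eta N+O(\lg N).$$
As $F(z|P,H)\ge-O(\lg N)$, the length of $z$ tends to infinity with $N$.

Now let $\ell$ be given. Choose $N$ so large that $|z|\ge\ell^2$ and $F(z|P,H)\le s|z|$. Cut $z$ into $\ell$-bit blocks $z_1,z_2,\dots$, discarding the remainder. Put
$$Q_i=(H,z_1\dots z_{i-1}),\qquad a_i=F(z_i|P,Q_i),\qquad d_i=\ell-\KS(z_i|P,Q_i).$$
By Lemma~1, the average of $a_i$ is at most $s\ell+O(\lg\ell)$, and the average of $d_i$ is $O(\lg\ell)$. So for some $i$ we have $a_i+(2s/\delta)d_i\le s\ell+O(\lg\ell)$. Both $a_i$ and $d_i$ are at least $-O(\lg\ell)$. Hence $a_i\le s\ell+O(\lg\ell)$ and $d_i\le\delta\ell/2+O(\lg\ell)$. Take $y=z_i$ and $Q=Q_i$.\eop

\subsection*{Playing against a limit computation}

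Consider the following game. We write an oracle $B$. The opponent reads it and names an $n$-bit string, and he may change his mind finitely many times. We want $G$ to be small on his final string. The next lemma says that we can achieve this against every computable opponent.

A \emph{guesser} is a total computable function $g$ on strings, with finitely many values, such that $g(B\upharpoonright i)$ is eventually constant for every oracle $B$. Its limit is denoted by $g(B)$. There is no infinite chain of strings along which $g$ keeps changing. So we can define ordinals
$$\rk_g(\sigma)=\sup\{\rk_g(\tau)+1\mid\tau\text{ extends }\sigma\text{ and }g(\tau)\ne g(\sigma)\}.$$
They do not increase when $\sigma$ is extended, and they decrease when $g$ changes. The \emph{rank} of $g$ is the value of $\rk_g$ on the empty string. Guessers of rank $0$ are constant.

If $h$ is a total computable map on oracles, then $B\mapsto g(h(B))$ is given by a guesser too: apply $g$ to the prefix of $h(B)$ computed so far. Induction on $\rk_g$ shows that this substitution does not increase the rank.

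\medskip

\textbf{Lemma 4}. \emph{Let $f(B)$ be an $n$-bit string \textup($n\ge1$\textup) that is a function of the limits $g_1(B),\dots,g_r(B)$ of finitely many guessers. Then for every computable oracle $P$ there is a computable oracle $B$ such that $G(f(B)|P,B)<c_G\lg n$.}

\smallskip

\textbf{Proof}. We use induction on the maximal rank $\rho$ of the guessers, for all $n$, $f$ and $P$ at once. Suppose that there is no such $B$. By Lemma~2,
$$G(f^{[m]}(B)|P,B)\ge m\quad\text{for all $m\ge1$ and all computable $B$}.\eqno(**)$$
If $\rho=0$, then $f^{[m]}(B)$ is computed from $m$. So the left side is $O(\lg m)$, a contradiction.

Let $\rho>0$. Fix a rational $\delta\in(0,1/3)$ such that $(3\lambda+2)\delta n<1/2$. We shall refute $(**)$ for large $m$. Below, the constants may depend on the guessers, $f$, $P$ and $\delta$, but not on $m$. Put
$$k=nm+\lceil\log_2r\rceil,\qquad\ell=\lceil(1+3\delta)k\rceil.$$
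Lemma~3 gives a computable $Q$ and an $\ell$-bit string $y$ with
$$\KS(y|P,Q)\ge(1+\delta)k,\qquad F(y|P,Q)\le(\lambda+\delta)\ell.$$
We look for $B$ of the form $(Q,H)$.

\smallskip

\textbf{The opponent's moves}. As a function of $H$, the string $f^{[m]}(Q,H)$ is determined by at most $2^k$ guessers $H\mapsto g_i((Q,H),w)$, each of rank at most $\rho$. We watch for two kinds of \emph{events}:

(i) one of these guessers departs from its initial value;

(ii) a program of length less than $k$ halts with oracle $(P,Q,H)$.

\noindent
There is one event for each guesser and one for each program, fewer than $2^{k+1}$ in total. An event of the first kind has \emph{occurred on} a string $\sigma$ if the guesser has a non-initial value on some prefix of $\sigma$. An event of the second kind has occurred on $\sigma$ if the program halts within $|\sigma|$ steps and uses only the part $\sigma$ of $H$. Given $P$, $Q$ and $m$, this is decidable.

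\smallskip

\textbf{Our strategy}. Let $p_0$ be empty. Having defined $p_i$ and $y_1,\dots,y_i$, we search for an $\ell$-bit string $y'\notin\{y_1,\dots,y_i\}$ and a string $q$ such that more events have occurred on $p_iy'q$ than on $p_i$. If we find them, we let $y_{i+1}=y'$ and $p_{i+1}=p_iy'q$. This process makes some number $j<2^{k+1}$ of steps and then searches forever.

The process is computable from $P$, $Q$ and $m$. Hence $\KS(y_i|P,Q)\le k+O(\lg m)$ for all $i\le j$, and $y$ differs from all the $y_i$ if $m$ is large. Put
$$p=p_jy.$$
Since the last search fails, \emph{no extension of $p$ causes an event that has not occurred on $p_j$}.

\smallskip

\textbf{The rest of the oracle}. We let $H=pH_1$, where the sequence $H_1$ is still to be chosen. Consider our guessers as functions of $H_1$. Those that have departed from their initial values on $p$ now have rank less than $\rho$. The others are constant. So the induction hypothesis applies to the function $H_1\mapsto f^{[m]}(Q,pH_1)$ and the computable oracle $(P,Q,p)$. It gives a computable $H_1$ such that the string $u=f^{[m]}(Q,H)$ satisfies
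$$G(u|P,Q,p,H_1)\le O(\lg m).$$

\textbf{The information carried by $y$}. Let $A=(P,Q,H)$. Knowing $A$, $m$ and $y$, we can find $p$: run the process and stop at the first $i$ such that $H$ begins with $p_iy$. Indeed, for $i<j$ the string $p_i$ is followed in $H$ by $y_{i+1}\ne y$. Thus $(A,y)$ and $(P,Q,p,H_1)$ are equivalent with advice $m$, and
$$G(u|A,y)\le O(\lg m).$$

Knowing $p$, we also know which programs of length less than $k$ halt with oracle $A$. So we can produce a string of complexity at least $k$ relative to $A$. Therefore $\KS(y|A)\ge k-O(\lg m)$. On the other hand, monotonicity gives $F(y|A)\le(\lambda+\delta)\ell+O(\lg m)$. Hence
$$G(y|A)\le(\lambda+\delta)(1+3\delta)k-\lambda k+O(\lg m)\le(3\lambda+2)\delta k+O(\lg m)\le m/2+O(\lg m).$$
Finally, $G(y|A,u)\ge-o(m)$ by $(*)$. Symmetry of information now gives
$$G(u|A)=G(y|A)+G(u|A,y)-G(y|A,u)+O(\lg m)\le m/2+o(m).$$
For large $m$ this contradicts $(**)$ with $B=(Q,H)$.\eop

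\medskip

\textbf{Proof of Theorem 1}. Fix $n\ge1$. The following guesser looks for an $n$-bit string with almost maximal $F(\cdot|B)$. It keeps its candidate until the approximation to $F$ for another string exceeds that for the candidate by more than $1$, and then switches to that string. Once all approximations stay within $1/4$ of their limits, each switch increases the true value by more than $1/2$. So the guesser has a limit $f(B)$, and $F(x|B)\le F(f(B)|B)+1$ for all $x$ of length $n$.

Apply Lemma~4 to $f$ and the trivial oracle $P$. We get a computable $B$ such that
$$F(x|B)\le\lambda\KS(f(B)|B)+O(\lg n)\le\lambda n+O(\lg n)$$
for all $x$ of length $n$. Here the constants do not depend on $n$. Cut an arbitrary string $z$ into $n$-bit blocks and a remainder. Lemma~1 and monotonicity give
$$F(z|B)\le\Bigl(\lambda+O\Bigl(\frac{\lg n}{n}\Bigr)\Bigr)|z|+O_n(\lg|z|).$$
Since $B$ is computable, monotonicity gives a bound of the same form for $F(z|A)$, uniformly in $A$. As $n$ was arbitrary, $F(z|A)\le\lambda|z|+o(|z|)$. Taking for $z$ a shortest program for $x$ relative to $A$, we obtain $F(x|A)\le\lambda\KS(x|A)+o(|x|)$. Together with $(*)$ this completes the proof.\eop

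\section{Discussion}
\label{sec:discussion}

\textbullet\quad
Axiomatic descriptions of complexity go back to Levin~\cite{levin} and Shen~\cite{shen}. Shen characterized $\KS$ by upper semicomputability, non-increase under computable maps, and bounds on the number of simple strings. Taveneaux~\cite{taveneaux} extended this to conditional complexity and showed that these axioms cannot be weakened in the natural ways. In such a system the inequality $F\ge\KS-O(1)$ comes from enumerating the few strings where $F$ is small. In Theorem~1 these strings are not assumed to be few or enumerable, and symmetry of information does the work instead. The price is the use of oracles in the assumptions and a larger error in the conclusion.

For Shannon entropy, uniqueness theorems based on additivity or the chain rule are well known; see, e.g., \cite{afn,baudot-bennequin}. Lang, Baudot, Quax and Forr\'e~\cite{lang} study entropy and Kolmogorov complexity as two solutions of one abstract chain rule.

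\medskip
\textbullet\quad
Our starting point is the paper by Muchnik, Mezhirov, Shen and Vereshchagin~\cite{mmsv}. They regard complexity as a function of the oracle, and use Martin's theorems~\cite{martin-0,martin-1} to show that its Borel $O(1)$-stable properties have a constant truth value for all sufficiently powerful oracles. We ask the converse question: which functions of the oracle obey the basic laws of complexity?

In degree theory, questions of this type belong to the uniform Martin conjecture, proved by Steel~\cite{steel} and by Slaman and Steel~\cite{slaman-steel}. Kihara and Montalb\'an~\cite{kihara-montalban} proved its analogue for many-one degrees, and Bard~\cite{bard} showed that a part of it can be proved inside a single degree. These results concern maps from oracles to sets, considered up to reducibility. An information measure need not come from such a map, as the example $(\KS(x|A)+\KS(x|A'))/2$ shows.

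Several tools in our proofs are borrowed. The coding in Lemma~4 is a finite version of the Posner--Robinson construction~\cite{posner-robinson}. The pauses in Lemma~3 are familiar from Wadge games, Lemma~2 is a form of the tensor power trick, and the game in Lemma~5 below is a version of the game in~\cite{martin-0}.

\medskip
\textbullet\quad
Limit computability cannot be replaced by computability in two iterated limits. The information measure $\KS(x|A,\mathbf{0}')$ is a double limit of computable functions. For trivial $A$ it is about $n$ on most $n$-bit strings. But it is $O(\lg n)$ on the lexicographically first $n$-bit string of complexity at least $n$, so it is not asymptotically proportional to $\KS$.

\medskip
\textbullet\quad
Infinite oracles are needed in the assumptions even if we want the conclusion only for strings. Let $W$ be a low Martin-L\"of random sequence. The function $\KS(x|y,W)$ of two strings is limit computable, since $W'\le_T\mathbf{0}'$, and it satisfies (1)--(3) for finite conditions. Yet it is logarithmic on the prefixes of $W$, which are almost incompressible.

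\medskip
\textbullet\quad
No computable function $e(n)=o(n)$ can replace $o(n)$ in Theorem~1, even up to a constant factor. Choose a computable sequence $n_i\ge4^i$ with $e(n_i)\le4^{-i}n_i$, and let $w_i$ be the first string of length $n_i$ that has complexity at least $n_i$. Then
$$F(x|A)=\sum_{i\ge1}2^{-i}\KS(x|A,w_i)$$
is a limit computable information measure. Each $w_i$ changes complexity only by a constant, so $\lambda=1$. However, $\KS(w_i)-F(w_i)\ge2^{-i}n_i-O(1)$, which is not $O(e(n_i))$.

Nor can the errors in the axioms be relaxed to $o(n)$. The function $\theta(|x|)\KS(x|A)$ with $\theta(n)=2+\sin\lg\lg\lg n$ would then be a counterexample.

\medskip
\textbullet\quad
Every linear inequality for Shannon entropies holds for complexities with logarithmic precision, uniformly in the oracle~\cite{hrsv}. By Theorem~1 it holds with precision $o(n)$ for every limit computable information measure, where $n$ is the total length of the strings. This includes the non-Shannon inequalities. By Theorem~2 the same is true for Borel information measures, with logarithmic precision, for sufficiently powerful oracles.

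\section{Borel measures}
\label{sec:borel}

A function $F(x|A)$ is \emph{Borel} if it is a Borel function of $A$ for each $x$. For every countable ordinal $\alpha$, fix a code of a well-ordering of this type. Let $A^{(\alpha)}$ be the $\alpha$-th jump of $A$, taken along this ordering and relative to its code, with $A^{(0)}=A$. Put
$$\KS_\alpha(x|A)=\KS(x|A^{(\alpha)}).$$
We write $\Sigma_\alpha$ for the Borel class $\mathbf{\Sigma}^0_{1+\alpha}$. Thus $\Sigma_0$ consists of open sets. For $\alpha>0$, the class $\Sigma_\alpha$ consists of countable unions of complements of sets from lower classes. We use two standard facts about jumps (see~\cite{ash-knight,moschovakis}).

First, if a fixed machine computes $B$ from $A$ and a string $p$, then another fixed machine, the same for all $\alpha$, computes $B^{(\alpha)}$ from $A^{(\alpha)}$ and $p$. Also $A$ is uniformly computable from $A^{(\alpha)}$. Hence all $\KS_\alpha$ are Borel information measures, with constants that do not depend on $\alpha$.

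Second, the set of all $A$ such that a given machine halts with oracle $A^{(\alpha)}$ is in $\Sigma_\alpha$. Conversely, every set in $\Sigma_\alpha$ has this form if $A^{(\alpha)}$ is replaced by $(Z,A)^{(\alpha)}$ for a suitable~$Z$.

\medskip

\textbf{Theorem 2}. \emph{For every Borel information measure $F$ there are an oracle $Z$ and reals $\lambda_\alpha\ge0$, indexed by countable ordinals and having a finite sum, such that
$$F(x|Z,A)=\sum_\alpha\lambda_\alpha\KS_\alpha(x|Z,A)+O(\lg|x|)$$
for all $x$ and $A$. The coefficients are determined by $F$. Conversely, every such sum is a Borel information measure.}

\medskip

The last claim follows from the first fact above, since only countably many coefficients are non-zero. The example $\KS(x|A,\mathbf{0}')$ shows that $Z$ cannot be omitted. To prove the rest, we subtract multiples of $\KS_0,\KS_1,\dots$ from $F$ one after another, and show that the remainder is small on more and more complicated strings. In Lemmas 5--7, $G$ is an arbitrary Borel additive function.

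\subsection*{Tasks and their costs}

A \emph{task} of \emph{width} $n\ge1$ is a Borel function $f\colon D\to\{0,1\}^n$, where $D$ is a Borel set of oracles. Its \emph{cost} (with respect to $G$) is
$$\cost(f)=\inf_Z\ \sup_{A\in D,\ B}\ |G(f(A)|Z,A,B)|,$$
where $Z$ and $B$ range over all oracles. The empty task has cost $0$.

\medskip

\textbf{Lemma 5}. \emph{There is a constant $c_0$, depending only on $G$, with the following property. If $\cost(f)>c_0\lg n$, then there are a sign $\pm$, an oracle $Z$, and a total $Z$-computable map $h$ from oracles to $D$ such that
$$\pm G\bigl((f\circ h)^{[m]}(Y)\,|\,Z,Y\bigr)\ge m\quad\text{for all $Y$ and all $m\ge1$}.$$
In particular, $\cost((f\circ h)^{[m]})\ge m-O(\lg(nm))$.}

\smallskip

\textbf{Proof}. Take a large constant $c_1$. For each sign, consider the following game. Bob writes an oracle $X$ and Alice writes two oracles $A$ and $B$, bit by bit in turn. Alice wins if $A\in D$ and
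$$\pm G(f(A)|X,A,B)\ge c_1\lg n.$$
Both games are Borel, so they are determined~\cite{martin-1}.

Suppose that Bob wins both, and let $Z$ encode his two strategies. Given $A\in D$ and any $B$, let Alice write $A$ and $(Z,B)$. Bob's reply $X$ is computed from $(Z,A,B)$. So the resulting oracle $(X,A,(Z,B))$ is equivalent to $(Z,A,B)$. Using both games, we get $|G(f(A)|Z,A,B)|\le(c_1+O(1))\lg n$. This is impossible if $c_0$ is large compared to $c_1$.

So Alice has a winning strategy $Z$ in one of the games. Let Bob write $X=(Z,Y)$, and let $h(Y)$ be the oracle $A$ in her reply. The resulting oracle is equivalent to $(Z,Y)$. Hence $\pm G(f(h(Y))|Z,Y)\ge(c_1-O(1))\lg n$ for all $Y$, and Lemma~2 applies to $\pm G$ if $c_1$ is large enough.

For the last claim, consider any $Z_1$ in the definition of cost, and take $A=Z_1$ and $B=Z$. The oracle $(Z_1,Z_1,Z)$ is equivalent to $(Z,Z_1)$.\eop

\medskip

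Call a task of width $n$ \emph{cheap} if its cost is at most $c_0\lg n$. A \emph{witness} for it is an oracle $Z$ for which the supremum is at most $c_0\lg n+1$. We note a simple way to combine witnesses.

\smallskip

$(\dagger)$ \emph{If $f_1,f_2,\dots$ are cheap and $f_n$ has width $n$, then there is $Z$ such that $G(f_n(Y)|Y)=O(\lg n)$ whenever $f_n(Y)$ is defined and $Y$ computes $Z$ by a fixed machine.}

\smallskip

\noindent
Indeed, let $Z$ be the join of witnesses $Z_n$. Then $(Z_n,Y,Y)$ is equivalent to $Y$ with advice $n$.

A \emph{counter of level $\alpha$} is a task of the form $A\mapsto\#\{i\le r\mid A\in S_i\}$, where $S_1,\dots,S_r\in\Sigma_\alpha$ and the number is written with $n$ binary digits, $r<2^n$. The next lemma reduces all tasks to counters.

\medskip

\textbf{Lemma 6}. \emph{Suppose that all counters of levels less than $\alpha$ are cheap. Let $f$ be a task with domain $D$ such that every set $f^{-1}(x)$ is the intersection of $D$ with a set in $\Sigma_\alpha$. Then $f$ is cheap.}

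\smallskip

\textbf{Proof}. Call a family of tasks \emph{closed} if, together with $f_1,\dots,f_r$, it contains every task
$$A\mapsto\varphi\bigl(f_1(h_1(A)),\dots,f_r(h_r(A))\bigr).$$
Here $\varphi$ is arbitrary, and $h_i$ is a continuous map from the domain of the new task to the domain of $f_i$. Restrictions of a task are obtained in this way, and so is the task $(f\circ h)^{[m]}$ of Lemma~5.

Locally constant tasks form a closed family. They have cost $O(\lg n)$, because $Z$ may list prefixes of $A$ that determine the value, together with the values. By Lemma~5 they are cheap. By Zorn's lemma they are contained in a \emph{maximal} closed family $\NN$ of cheap tasks. We shall show that the task in the statement belongs to $\NN$. In the three steps below $f$ denotes an arbitrary task, and $f|_S$ is its restriction to the part of its domain that lies in $S$.

\smallskip

\textbf{Compact sets suffice}. \emph{If $f|_K\in\NN$ for every compact subset $K$ of the domain of $f$, then $f\in\NN$.}

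The tasks with this property form a closed family, since continuous images of compact sets are compact. This family contains $\NN$. For any $f$ in it, and any $h$ as in Lemma~5, the range of $h$ is compact. So $(f\circ h)^{[m]}$ belongs to $\NN$ and has cost $O(\lg(nm))$. By Lemma~5, $f$ is cheap. By maximality, the family is equal to $\NN$.

\smallskip

\textbf{Countable covers}. Call a Borel set $S$ \emph{good} if every task whose restrictions to $S$ and to its complement are in $\NN$ is itself in $\NN$. Complements of good sets are good. Clopen sets are good, too. Indeed, if both parts of the domain are non-empty, we can retract the domain onto each of them and use the locally constant indicator of $S$ to select the answer.

\emph{If good sets $S_1,S_2,\dots$ cover the domain of $f$, and all $f|_{S_i}$ are in $\NN$, then $f\in\NN$.}

Otherwise there is a compact subset $K_0$ of the domain with $f|_{K_0}\notin\NN$. Since $S_1$ is good, the restriction of $f$ to $K_0\setminus S_1$ is not in $\NN$. So this set contains a compact $K_1$ with $f|_{K_1}\notin\NN$. Continuing, we get non-empty compact sets $K_0\supseteq K_1\supseteq\dots$ with $K_i\cap S_i=\varnothing$. Their common point is not covered, a contradiction.

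\smallskip

\textbf{Climbing the hierarchy}. \emph{For $\beta<\alpha$, all sets in $\Sigma_\beta$ are good.}

By induction on $\beta$ we may assume that each set in $\Sigma_\beta$ is a countable union of good sets. Let $\NN_1$ consist of the tasks $f$ for which there are $S_1,\dots,S_r\in\Sigma_\beta$ such that the restriction of $f$ to each atom of the algebra they generate is in $\NN$. This family contains $\NN$. It is closed, because continuous preimages of $\Sigma_\beta$ sets are $\Sigma_\beta$ relative to the domain. It suffices to show that all $f\in\NN_1$ are cheap, for then $\NN_1=\NN$.

Let $j$ be the counter for $S_1,\dots,S_r$, of width $O(\lg r)$. It is cheap by assumption. The set $D_v=\{A\mid j(A)=v\}$ is covered by the intersections of $v$ of the sets $S_i$. Each such intersection is a countable union of good sets, and it meets $D_v$ in a single atom. So $f|_{D_v}\in\NN$ by the previous step.

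Let $Z$ be the join of witnesses for $j$ and for all $f|_{D_v}$. Take $A$ in the domain of $f$ and any $B$, and put $Y=(Z,A,B)$, $x=f(A)$ and $v=j(A)$. The definition of cost allows arbitrary additional information in the oracle. Therefore $G(x|Y,v)$, $G(v|Y)$ and $G(v|Y,x)$ are all $O(\lg(n+\lg r))$. By symmetry of information, the same bound holds for $G(x|Y)$. Thus
$$\cost(f)=O(\lg(n+\lg r)),$$
with a constant that depends only on $G$. This bound also applies to $(f\circ h)^{[m]}$, which has width $nm$ and needs at most $r2^{nm}$ sets. So its cost is $O(\lg m)$ for fixed $f$. By Lemma~5, $f$ is cheap.

\smallskip

Now every set in $\Sigma_\alpha$ is a countable union of good sets. So the domain of the task in the statement is covered by countably many good sets on which it is constant. Hence this task belongs to $\NN$.\eop

\subsection*{One coefficient for each level}

A \emph{cone} is the set of all oracles that compute a given one. The intersection of countably many cones contains a cone. Let $\omega^\alpha_k(Y)$ be the number of programs of length less than $k$ that halt with oracle $Y^{(\alpha)}$, written with $k$ bits. This is a counter of level $\alpha$, and it is well known that $\KS_\alpha(\omega_k^\alpha(Y)|Y)=k+O(\lg k)$. We say that $G$ has \emph{slope $\mu$ at $\alpha$} if
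$$\lim_{k\to\infty}G(\omega^\alpha_k(Y)|Y)/k=\mu$$
for all $Y$ in some cone.

\medskip

\textbf{Lemma 7}. \emph{Suppose that all counters of levels less than $\alpha$ are cheap. Then\textup:}

(a) \emph{there is $Z$ such that $G(x|Z,A)=O(\KS_\alpha(x|Z,A)+\lg|x|)$ for all $x$ and $A$\textup;}

(b) \emph{$G$ has a slope at $\alpha$\textup;}

(c) \emph{if this slope is zero, then all counters of level $\alpha$ are cheap.}

\smallskip

\textbf{Proof}. Let $f_n(Y,p)$ be the output of the program $p$ with oracle $Y^{(\alpha)}$, defined when this output exists and has length $n$. By Lemma~6 these tasks are cheap. Take $Z$ from $(\dagger)$, put $Y=(Z,A)$, and let $p$ be a shortest program for $x$ with oracle $Y^{(\alpha)}$. Then $G(x|Y,p)=O(\lg|x|)$. Removing $p$ by Lemma~1(b), we get (a).

Suppose now that some counter $j$ of level $\alpha$ and width $n$ is not cheap, and that Lemma~5 gives the sign $+$ for it. Using only (a), we show that
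$$\liminf_k G(\omega_k^\alpha(Y)|Y)/k\ge1/n\quad\text{on a cone}.$$
Fix $Y$ that computes the oracles from (a) and from Lemma~5, and the parameters of the sets that define $j$. The constants below may depend on $Y$ and $j$. Put $u_m=(j\circ h)^{[m]}(Y)$ and $\omega_k=\omega_k^\alpha(Y)$. Then $G(u_m|Y)\ge m-O(\lg m)$.

By (a), the complexity $\KS_\alpha(u_m|Y)$ is $\Omega(m)$. It is at most $nm+O(1)$, and it changes by $O(\lg m)$ when $m$ grows by $1$. So for each large $k$ there is $m=\Theta(k)$ such that $\KS_\alpha(u_m|Y)=k+O(\lg k)$, and $m\ge k/n-O(\lg k)$.

With oracle $Y^{(\alpha)}$ we can approximate all values $j(h(Y,w))$ from below. Substitute these approximations into the definition of the iterate. The resulting approximations to $u_m$ converge and never decrease lexicographically, because the first block that changes must increase. The number $\omega_k$ is approximated from below, too. The one of these two limits that is reached later determines the other: we wait until it is reached and look at the other approximation. Both have complexity $k+O(\lg k)$. So symmetry of information for $\KS_\alpha$ shows that both $\KS_\alpha(u_m|Y,\omega_k)$ and $\KS_\alpha(\omega_k|Y,u_m)$ are $O(\lg k)$. By (a) and symmetry of information for $G$,
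$$G(\omega_k|Y)=G(u_m|Y)+O(\lg k)\ge k/n-O(\lg k),$$
as claimed. For the sign $-$ we get in the same way that the upper limit is at most $-1/n$ on a cone.

Let $U$ be the set of reals $\mu$ such that, for some $\varepsilon>0$, the lower limit of $G(\omega_k^\alpha(Y)|Y)/k$ is at least $\mu+\varepsilon$ on a cone. Let $V$ be the set of $\mu$ such that, for some $\varepsilon>0$, the upper limit is at most $\mu-\varepsilon$ on a cone. These sets are open and disjoint, and they are non-empty by Lemma~1(a). So some real $\mu$ lies in neither.

The function $G-\mu\KS_\alpha$ is Borel and additive, and it satisfies (a). By the argument above, all counters of level $\alpha$ are cheap with respect to it. Applying $(\dagger)$ to the counters $\omega_k^\alpha$, we see that it has slope zero at $\alpha$. So $G$ has slope $\mu$, which proves (b). If $\mu=0$, we have also proved (c).\eop

\medskip

\textbf{Proof of Theorem 2}. If $\beta<\gamma$, then on a cone $Y^{(\gamma)}$ computes the jump of $Y^{(\beta)}$. It follows that the slope of $\KS_\gamma$ at $\alpha$ is $1$ for $\gamma\le\alpha$ and $0$ for $\gamma>\alpha$. By dominated convergence, a sum $\sum_\gamma\lambda_\gamma\KS_\gamma$ with non-negative summable coefficients has slope $\sum_{\gamma\le\alpha}\lambda_\gamma$ at $\alpha$. This proves that the coefficients are unique.

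We define $\lambda_\alpha\ge0$ by recursion so that $F$ has slope $\sum_{\gamma\le\alpha}\lambda_\gamma$ at every $\alpha$. Suppose this is done below $\alpha$. The slopes of $F$ are bounded by Lemma~1(a), so
$$G=F-\sum_{\gamma<\alpha}\lambda_\gamma\KS_\gamma$$
is a Borel additive function. It has slope zero at all $\beta<\alpha$. By Lemma~7(c) and induction on $\beta$, all counters of levels less than $\alpha$ are cheap. By Lemma~7(b), $G$ has a slope at $\alpha$. We call it $\lambda_\alpha$.

We must check that $\lambda_\alpha\ge0$. For $\alpha=0$ this follows from $F(x|A)\ge-O(\lg|x|)$. Otherwise take any $\beta<\alpha$ and a sufficiently powerful $Y$. Let $x=\omega_k^\beta(Y)$ and $y=\omega_k^\alpha(Y)$, and let $z$ be their bitwise sum modulo $2$. By monotonicity and Lemma~1(b),
$$F(y|Y)\ge F(y|Y,z)-O(\lg k)\ge F(x|Y,z)-O(\lg k).$$
Since $\KS_\alpha(x|Y,z)=O(\lg k)$, Lemma~7(a) gives
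$$F(x|Y,z)=\sum_{\gamma<\alpha}\lambda_\gamma\KS_\gamma(x|Y,z)+O(\lg k).$$

Let $\gamma\le\beta$. Then $\KS_\gamma(x|Y)\ge k-O(\lg k)$. Also $\KS_\gamma(z|Y,x)\ge k-O(\lg k)$, because $Y^{(\alpha)}$ computes $x$ from $k$, and $y$ is almost incompressible relative to $Y^{(\alpha)}$. As $z$ has length $k$, symmetry of information gives $\KS_\gamma(x|Y,z)\ge k-O(\lg k)$. Dividing by $k$ and using Fatou's lemma, we obtain
$$\sum_{\gamma\le\alpha}\lambda_\gamma\ge\sum_{\gamma\le\beta}\lambda_\gamma.$$
This holds for every $\beta<\alpha$, so $\lambda_\alpha\ge0$.

The recursion is complete. All partial sums have a common bound, so the total sum is finite and only countably many $\lambda_\alpha$ are non-zero. The Borel additive function $G=F-\sum_\alpha\lambda_\alpha\KS_\alpha$ has slope zero at every level. By Lemma~7(c) all counters are cheap with respect to it. By Lemma~6, \emph{all} tasks are cheap.

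Let $f_n(Y)$ be the first $n$-bit string $x$ for which $|G(x|Y)|$ is maximal. This is a task, since $G$ is Borel. Applying $(\dagger)$ to these tasks, we get an oracle $Z$ such that $G(x|Z,A)=O(\lg|x|)$ for all $x$ and $A$.\eop

\end{document}
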